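\documentclass[reqno]{amsart}
\usepackage{amssymb}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\allowdisplaybreaks

\begin{document}

\title[Semilinear heat equations with fBm]{Null controllability of semilinear heat equations driven by fractional Brownian motion: sharp bounds for the Hurst index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a heat equation on a smooth bounded domain of $\R^d$ with a globally Lipschitz nonlinearity vanishing at zero, an additive trace-class fractional noise of Hurst index $H\in(\frac12,1)$, and one adapted control acting in a smooth interior region $\omega$. Zero can be reached only if the noise vanishes outside $\omega$. In that case, let $\kappa\ge0$ be the exponent at which the noise coefficient leaks out of $\omega$ under the heat flow. We prove that the equation is null controllable if $H>\frac56-\kappa$, and that no adapted control of finite energy reaches zero with positive probability if $H<\frac34-\kappa$. For $d\geq2$, examples show that neither constant can be improved. For $d=1$ the negative result holds whenever $H<\frac56-\kappa$, so the critical index is the same for all such nonlinearities. The critical values themselves are not treated. The main tool is a Carleman estimate with an explicit self-similar weight.
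\end{abstract}

\maketitle

\noindent\textbf{Keywords:} semilinear stochastic heat equation, fractional Brownian motion, adapted controls, Carleman estimates.

\noindent\textbf{AMS Subject Classification:} 93B05; 60G22; 60H15; 35K58.

\section{Introduction}

A fractional Brownian motion (fBm) with Hurst index $H>\frac12$ is easier to forecast than a Brownian motion. Its value at time $T$ is known at time $T-h$ up to an error of order $h^H$. Removing this error in the remaining time takes a force of order $h^{H-1}$, which is square integrable near $h=0$. One may therefore hope to steer a system perturbed by an fBm exactly to a given state, with a drift control that does not look into the future.

Lakhel \cite{La} studied controllability for neutral integro-differential equations with Lipschitz nonlinearities and additive fractional noise, his model being a semilinear heat equation with memory. He assumes that the linear control-to-state map has a bounded inverse, which is impossible for the heat semigroup \cite{Tr}. Moreover, his control contains the stochastic integral over all of $[0,T]$, so it anticipates the noise. His argument thus leaves adapted control of the heat equation open even without the memory, delay and neutral terms. We omit these terms here. A memory term can destroy null controllability even in the absence of noise \cite{GI}.

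The deterministic heat equation is null controllable from any open set \cite{LR,FI}, also with a Lipschitz nonlinearity \cite{FI}. The stochastic theory, which goes back to \cite{BRT}, mostly concerns multiplicative Brownian noise. General coefficients and Lipschitz nonlinearities are handled with a second control, acting in the diffusion on the whole domain \cite{TZ,HLP,LW2}. One localized control suffices under structural conditions on the noise \cite{Lu,LW1,HP}, but not in general \cite{HL}.

We study, with one localized control, the equation
\begin{equation}\label{eq}
\begin{cases}
dy=[\Delta y+f(t,x,y)+1_\omega u]\,dt+\sigma\,dB^H(t)&\text{in }(0,T)\times D,\\
y=0\ \text{ on }(0,T)\times\partial D,\qquad y(0)=\varphi.
\end{cases}
\end{equation}
Here $H\in(\frac12,1)$, the sets $\omega\Subset D\subset\R^d$ are smooth and bounded, and $f$ is globally Lipschitz in $y$ and vanishes at $y=0$. The noise is $\sigma\,dB^H=\sum_i\sigma_i(x)\,d\beta_i^H$, with independent fBms $\beta^H_i$ and $\sum_i\|\sigma_i\|^2_{L^2(D)}<\infty$. Let $S(r)$ be the Dirichlet heat semigroup and $E=D\setminus\overline\omega$. The \emph{leak exponent} of $\sigma$ is
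\begin{equation}\label{kappa}
\kappa=\kappa(\sigma)=\sup\Big\{\kappa'\ge0:\ \sum_i\|S(r)\sigma_i\|^2_{L^2(E)}=O(r^{2\kappa'})\text{ as }r\downarrow0\Big\}\in[0,\infty].
\end{equation}
We show that null controllability forces $\sigma=0$ on $E$. For every such $\sigma$ and every $f$ as above, we prove the following.
\begin{itemize}
\item If $H>\frac56-\kappa$, an adapted control of finite expected energy gives $y(T)=0$ almost surely.
\item If $H<\frac34-\kappa$, or if $d=1$ and $H<\frac56-\kappa$, then $\P(y(T)=0)=0$ for every adapted control of almost surely finite energy.
\end{itemize}
For $d\ge2$, both ends of the interval $[\frac34-\kappa,\frac56-\kappa]$ occur as critical indices, already for $f=0$. So these bounds cannot be improved in terms of $\kappa$ alone. We do not decide what happens at the critical values, nor locate the index inside this interval for a general equation with $d\ge2$.

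The usual treatment of a nonlinearity freezes it as a potential and looks for a fixed point. Here the potential depends on the future of the noise, and so would the control. Instead, when the time $h$ remains, we revise a forecast-based plan after a step of length about $h^3$. The linear parts of the revisions are orthogonal, and the nonlinear parts are smaller by a factor $h$, which is just enough to sum them. Spreading each new piece of noise over the remaining time is a known idea; see \cite{LYZ}.

The scale $h^3$ comes from a Carleman estimate whose weight is a perturbation of an explicit limiting weight. Limiting weights and their convexification come from \cite{KSU}, in the elliptic setting. In dimension one our weight serves in both time directions, which is why the two bounds meet there. The closest deterministic results we know are the backward uniqueness theorem of \cite{ESS} and a theorem of Nguyen \cite{Ng}. The latter says that the constant in the control cost $e^{C/h}$ is small for data supported near $\omega$.

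Section 2 recalls the facts we need about the fBm and proves the deterministic estimates. Section 3 contains the main theorems. Section 4 gives the examples showing that the constants are optimal.

\section{Preliminaries}

Throughout, $D$ is a bounded connected open set and $\omega$ is a nonempty open set with $\overline\omega\subset D$, both with smooth boundary. Let $\rho$ be the signed distance to $\partial\omega$, positive in $E$. The number $R>0$ is small and depends only on the geometry. In particular, $\{|\rho|\le2R\}$ is a tubular neighbourhood of $\partial\omega$ contained in $D$. A norm without subscript is the $L^2$ norm, in space or in space-time as appropriate. We regard $\sigma=(\sigma_i)$ as an $\ell^2$-valued function.

\subsection{Fractional Brownian motion}

Let $(\Omega,\mathcal F,(\mathcal F_t),\P)$ satisfy the usual conditions, and let $W=(W_i)$ be independent $(\mathcal F_t)$-Brownian motions. Put $\alpha=H-\frac12\in(0,\frac12)$. As in \cite[Chapter 5]{Nu}, $\beta_i^H(t)=\int_0^tK(t,s)\,dW_i(s)$, where $K(s,s)=0$ and
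$$\dot K(t,s):=\partial_tK(t,s)=c_H(t/s)^\alpha(t-s)^{\alpha-1},\qquad t>s.$$
The stochastic convolution $Z(t)=\int_0^tS(t-s)\sigma\,dB^H(s)$ has continuous paths in $L^2(D)$; see \cite{DPM}. It is given by
\begin{equation}\label{Z}
Z(t)=\int_0^tk(t,s)\,dW(s),\qquad k(t,s)=\int_s^tS(t-t')\sigma\,\dot K(t',s)\,dt'.
\end{equation}
We set $k(t,s)=0$ for $t\le s$.

If $\Xi$ is a centred Gaussian vector in a Hilbert space, with covariance eigenvalues $\lambda_i$, then $\E e^{-\|\Xi\|^2/2b^2}=\prod_i(1+\lambda_i/b^2)^{-1/2}$. Hence
\begin{equation}\label{ball}
\P(\|\Xi\|\le b)\,(\E\|\Xi\|^2)^{1/2}\le e^{1/2}b\qquad(b>0).
\end{equation}

\subsection{The heat equation}

If $(\partial_r-\Delta)w=g$, $w=0$ on $\partial D$, and $\phi$ is Lipschitz, then
\begin{equation}\label{energy}
\frac12\frac d{dr}\|\phi w\|^2+\|\nabla(\phi w)\|^2=\int_D(\phi\phi_r+|\nabla\phi|^2)w^2+\int_D\phi^2gw .
\end{equation}
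Reversing time gives the analogue for $P=\partial_r+\Delta$. The first integrand on the right vanishes for Aronson's weight \cite{Ar}
$$\phi_a=\exp\big(\rho_+^2/(4(r+a))\big),\qquad 0<a\leq1,$$
and, in the case of $P$, for $1/\phi_a$.

Fix $L\ge0$. An \emph{exterior solution} on $(0,h)$, $h\le1$, is a function $w\in C([0,h];L^2(D))$ with $w(0)=0$ which solves $(\partial_r-\Delta)w=Vw$ in $(0,h)\times E$, $w=0$ on $\partial D$, for some $V$ with $|V|\le L$. Use \eqref{energy} with $\phi_a$ multiplied by a cut-off that rises from $0$ to $1$ on $\sqrt a/2\le\rho\le\sqrt a$. Gronwall's lemma gives
\begin{equation}\label{gauss}
\sup_r\|\phi_aw(r)\|_{L^2(E)}+a\|\phi_a\nabla w\|_{L^2((0,h)\times\{\rho>\sqrt a\})}\le C\Big(1+\frac ha\Big)^{1/2}\sup_r\|w(r)\|_{L^2(E)}.
\end{equation}

We also use the Fursikov--Imanuvilov estimate. The following form is \cite[Lemma 1.3]{FG}, with the parameter $s$ there equal to a fixed large multiple of the length of the time interval.

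\begin{lemma}[\cite{FI,FG}]\label{FI}
There are a positive $\psi_0\in C(\overline D)$ and a constant $C$ with the following property. Let $0<t_2-t_1=l\le1$ and $m_*=\exp\big(-\frac{l\psi_0(x)}{(r-t_1)(t_2-r)}\big)$. Then every smooth $z$ on $[t_1,t_2]\times\overline D$ vanishing on $\partial D$ satisfies
$$l^{-3/2}\|m_*z\|\le C\big(\|m_*Pz\|+\|z\|_{L^2((t_1,t_2)\times\omega)}\big).$$
\end{lemma}

\subsection{A self-similar Carleman weight}

For a smooth function $\Phi(r,\rho)$ put
$$q=\Phi_r+\Phi_\rho^2,\qquad\mathcal D=\partial_r+2\Phi_\rho\partial_\rho,\qquad\mathcal N(\Phi)=\mathcal Dq+4\Phi_{\rho\rho}q .$$
With $\rho=\rho(x)$ we have $e^{\mp\Phi}(\pm\partial_r+\Delta)e^{\pm\Phi}=\mathcal S\pm\mathcal A$, where $\mathcal S=\Delta+q$ and $\mathcal A=\partial_r+2\nabla\Phi\cdot\nabla+\Delta\Phi$. For smooth $b(r,\rho)$ and compactly supported $F$, integration by parts gives
\begin{equation}\label{comm}
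\begin{split}
\|(\mathcal S\pm\mathcal A)F\|^2&\ge2\langle(\mathcal S-b)F,(\pm\mathcal A+b)F\rangle\\
&=\iint(\mp4\nabla^2\Phi-2b\,\mathrm{Id})\nabla F\cdot\nabla F+(\mp\mathcal Dq+2bq+e_b)F^2,
\end{split}
\end{equation}
where $e_b=\pm\Delta^2\Phi+\Delta b\pm\mathcal Db-2b^2$.

Define a smooth function $\Theta(\xi)$ parametrically, for $-1<s<1$, by
$$\xi=8s(1-s^2)^{-3/4},\qquad\Theta=4s(1+s)(2-s)(1-s^2)^{-3/2}.$$
Here $d\xi/ds=4(2+s^2)(1-s^2)^{-7/4}>0$. With primes denoting $d/d\xi$, one computes
\begin{gather*}
\Theta'=(1+s)(1-s^2)^{-3/4},\qquad\Theta''=\frac18\Big(1+\frac{3s}{2+s^2}\Big),\qquad v:=2\Theta'-\frac34\xi=\frac{2(1-2s)}{1+s}\Theta',\\
Q:=\Theta'^2+\frac12\Theta-\frac34\xi\Theta'=(1-2s)\Theta'^2,\qquad Q'=-\frac{3s(1+s)}{4(2+s^2)}\Theta'.
\end{gather*}
These formulas show that
\begin{equation}\label{ode}
vQ'+(4\Theta''-\tfrac12)Q=0 .
\end{equation}
They also show that $\Theta''$, $\Theta'''$, $\Theta''''$ and $v\Theta'''$ are bounded for $\xi\geq-1$, and that $\xi+\xi^2/16\le\Theta\le\xi+\xi^2/8$ for $\xi\ge0$.

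Given $\mu>0$, set
$$n=(\mu r)^{1/2},\qquad\theta=(\mu/r)^{1/4},\qquad\xi=\frac\rho{r\theta},\qquad\Phi_0=n\Theta(\xi).$$
Note that $n=r\theta^2$. For $\Phi_0$ we have $\Phi_\rho=\theta\Theta'$, $\Phi_{\rho\rho}=\Theta''/r$, $q=\theta^2Q$ and $\mathcal D\xi=v/r$. Thus \eqref{ode} says that $\mathcal N(\Phi_0)=0$. For $j=0,1$, the linearization of $\mathcal N$ at $\Phi_0$ maps $r^jg(\xi)$ to $r^{j-2}M_jg$, where
$$M_jg=(v^2+4Q)g''+\big[(2j-\tfrac74+6\Theta'')v+2Q'\big]g'+4j\Theta''g .$$

Let $\xi_*$ correspond to $s=\frac12$. On $[0,\xi_*)$ we have $v,Q>0$, while $v=Q=0$ and $Q'<0$ at $\xi_*$. Hence $M_0e^{-A\xi}>0$ on $[0,\xi_*]$ for a large constant $A$. On the same interval,
$$M_1\xi=(\tfrac14+6\Theta'')v+\frac{s(13+5s)}{2(2+s^2)}\Theta'>0 .$$
Take a smooth $0\le\chi\le1$ that equals $1$ for $\xi\le\xi_*+1$ and vanishes for large $\xi$. Put
$$g_0=-\chi e^{-A\xi},\qquad g_1=\chi\cdot(a_1-\xi),$$
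with $a_1\in(0,1)$ small. There is $\xi_0\in(0,1)$ such that $M_jg_j<0$ on $[-\xi_0,\xi_*+\xi_0]$ and $\Theta''\ge\frac19$ on $[-\xi_0,\infty)$. Beyond $\xi_*$ the function $Q$ is negative and decreasing. So we can choose a smooth $\Gamma>0$, small for $\xi\le\xi_*$ and equal to a large constant for $\xi\ge\xi_*+\xi_0$, such that
\begin{equation}\label{pos}
-M_jg_j-\Gamma Q\ge c_0>0\quad\text{on }[-\xi_0,\infty),\qquad j=0,1 .
\end{equation}

\begin{lemma}\label{carl}
If $R$ is small enough, there are $\varepsilon\in(0,R/32]$, $\nu\ge1$ and $C$ with the following property. Let $\mu>0$ and $\lambda\ge0$, and let $I\subset(0,1)$ be an open interval on which
\begin{equation}\label{cond}
\nu+\lambda r\le\varepsilon n,\qquad r\theta\le\varepsilon .
\end{equation}
Put $\Phi^\pm=\Phi_0\pm(\nu g_0(\xi)+\lambda rg_1(\xi))$. Then
\begin{equation}\label{C1}
\|r^{-1}e^{-\Phi^+}z\|\le C\|e^{-\Phi^+}Pz\|
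\end{equation}
for all smooth $z(r,x)$ compactly supported in $\{r\in I,\ -\xi_0r\theta<\rho<R\}$. In one space variable, we also have
\begin{equation}\label{C2}
\|r^{-1}e^{\Phi^-}w\|\le C\|e^{\Phi^-}(\partial_r-\partial_\rho^2)w\|,\qquad w\in C_c^\infty(I\times(0,R)).
\end{equation}
\end{lemma}

\begin{proof}
Let $p=\nu+\lambda r$, and use \eqref{comm} with $\Phi=\Phi^\pm$ and $2b=\mp4\Phi_{\rho\rho}-p\Gamma(\xi)/(rn)$. The constants below do not depend on $\mu,\lambda,\nu$, nor on $\varepsilon$ and $R$ when these are small.

The difference $\Phi-\Phi_0$ is supported where $\xi$ is bounded. Its derivative $\partial_r^i\partial_\rho^j$ is $O(p\,r^{-i}(rn)^{-j/2})$. On that set $\Phi_0$ obeys the same bounds with $n$ in place of $p$. Hence
$$\Phi_{\rho\rho}\ge(\tfrac19-C\varepsilon)/r,\qquad|\Phi_\rho|\le C(\theta+|\rho|/r)\le CR/r .$$

The gradient term in \eqref{comm} is at least $\pm4(\Phi_{\rho\rho}\mathrm{Id}-\Phi_\rho\nabla^2\rho)\nabla'F\cdot\nabla'F$, where $\nabla'F$ is the part of $\nabla F$ orthogonal to $\nabla\rho$. With the upper sign this is nonnegative for small $R$. In one space variable it vanishes, whatever the sign.

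Next, $q=\theta^2Q+O(p/r)$, and
$$\mathcal N(\Phi)=\Phi_{rr}+4\Phi_\rho\Phi_{\rho r}+4\Phi_{\rho\rho}\Phi_r+8\Phi_\rho^2\Phi_{\rho\rho}=\pm\frac{\nu M_0g_0+\lambda rM_1g_1}{r^2}+O\Big(\frac{p^2}{nr^2}\Big).$$
By \eqref{pos},
$$\mp\mathcal Dq+2bq=\mp\mathcal N(\Phi)-\frac{p\Gamma}{rn}\,q\ge(c_0-C\varepsilon)\frac p{r^2}.$$

Finally, $n\ge1$ and $\mathcal D\xi=(v+O(\varepsilon))/r$. The bounds on the derivatives of $\Theta$ therefore give $b=O(r^{-1})$ and $\mathcal Db,\ \Delta b,\ \Delta^2\Phi=O(r^{-2})$. Thus $|e_b|\le Cr^{-2}$. It remains to take $\varepsilon$ small and then $\nu$ large.
\end{proof}

For $\rho\ge0$ and $r\in I$, the bounds on $\Theta$, together with $-1\le g_0\le0$ and $a_1-\xi\le g_1\le1$, give
\begin{gather}
\frac{\rho^2}{16r}+a_1\lambda r-\nu\le\Phi^+\le\theta\rho+\frac{\rho^2}{8r}+n,\label{B1}\\
\theta\rho\le\Phi^-\le\theta\rho+\frac{\rho^2}{8r}+\nu\qquad\text{if }\lambda=0.\label{B2}
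\end{gather}

We also need a classical estimate, valid in every dimension. Let $\Psi=N(e^{A'\rho}-1)$, with $A'$ a large constant. For large $N$,
\begin{equation}\label{C3}
N^{3/2}\|e^\Psi w\|\le C\|e^\Psi(\partial_r-\Delta)w\|,\qquad w\in C_c^\infty(\R\times\{0<\rho<R\}).
\end{equation}
Indeed, take the lower sign in \eqref{comm} and $2b=-C_1\Psi_\rho$, where $C_1=4\sup_{0\le\rho\le R}|\nabla^2\rho|$. The gradient term is nonnegative, $\mathcal Dq+2bq=(4A'-C_1)\Psi_\rho^3$, and $e_b=O(N^2)$.

\subsection{Fast controls near the control region}

The next result removes, in time $h$ and at bounded relative cost, a source of duration $h^3$ located within distance $h^{3/2}$ of $\omega$. Source and state are measured with the same weight, which will let us treat the nonlinearity.

\begin{proposition}\label{solver}
There are $a_0,h_0,C>0$ with the following property. For $0<h\le h_0$ put
$$\delta=a_0h^3,\qquad G=1_{\{r<13\delta\}}/\phi_{9\delta}.$$
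There is a bounded weight $m>0$ on $(0,h)\times D$, with $m\ge G$ and $\inf_{r<3h/4}m>0$, and there are linear maps $\mathcal Y,\mathcal U$ on $L^2_m=\{F:\|F/m\|<\infty\}$ such that:
\begin{itemize}
\item[(i)] $\mathcal UF$ vanishes outside $(\delta,h)\times\omega$;
\item[(ii)] $\zeta=\mathcal YF$ solves $(\partial_r-\Delta)\zeta=F+\mathcal UF$, with $\zeta=0$ on $\partial D$ and $\zeta(0)=\zeta(h)=0$;
\item[(iii)] $\|\mathcal YF/m\|+\delta\|\mathcal UF\|\le C\min\{h\|F/m\|,\ \delta\|F/G\|\}$.
\end{itemize}
The second bound in (iii) applies when $F=0$ for $r\ge13\delta$.
\end{proposition}

\begin{proof}
We shall prove, for smooth $z$ on $[0,h]\times\overline D$ vanishing on $\partial D$, that
\begin{equation}\label{obs}
h^{-1}\|mz\|+\delta^{-1}\|Gz\|\le C\mathcal R,\qquad\mathcal R:=\|mPz\|+\delta^{-1}\|z\|_{L^2((\delta,h)\times\omega)}.
\end{equation}

\emph{Step 1: the weight.} Let $m_*$ be the weight of Lemma \ref{FI} on $(h/4,h)$, extended by zero. On $(h/2,3h/4)$ we have $m_*\ge e^{-N}$, where $N=6\max\psi_0/h$. Put $m_1=m_*+e^{-N}1_{\{r<3h/4\}}$.

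Let $r_1=c_1/N$ and $\lambda=4N/(a_1r_1)$. Define $\mu$, and then $\delta$, by
$$n(r_1)=\frac{8N}{\varepsilon a_1},\qquad n(\delta)=n_0:=\max\{2\nu/\varepsilon,\ \xi_0^{-2}\}.$$
Fix $c_1$ so small that $r_1\le h/4$, $r_1n(r_1)\le\varepsilon^2$ and $R^2/(64r_1)\ge2N$. Then $\delta=a_0h^3$ for a constant $a_0$, and $13\delta<r_1/2$ for small $h$. Condition \eqref{cond} holds on $I=(\delta,r_1)$.

Write $\Phi=\Phi^+$. For $r\in I$ and $-\sqrt\delta<\rho<0$ we have $\xi>-\xi_0$ and $\Phi\ge\theta\rho-C\ge-C$. By \eqref{B1},
\begin{equation}\label{far}
\Phi\ge2N-\nu\quad\text{if $\rho\ge0$ and either $r\ge r_1/2$ or $\rho\ge R/2$.}
\end{equation}
Set
$$m=m_1+G+1_\omega+e^{-\Phi}1_{I\times\{0<\rho<R\}} .$$
Lemma \ref{FI} and the unweighted energy estimate for $P$, started from a time in $(h/2,3h/4)$, give
\begin{equation}\label{s1}
h^{-1}\|m_1z\|+e^{-N}\|\nabla z\|_{L^2((0,h/2)\times D)}\le C\mathcal R .
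\end{equation}

\emph{Step 2: the Carleman estimate.} Let
$$U_0=(2\delta,r_1/2)\times\{0<\rho<R/2\},\qquad U_1=(\delta,2\delta)\times\{0<\rho<R\}.$$
Apply \eqref{C1} to $z$ multiplied by two cut-offs. The first is supported in $I$ and equals $1$ on $[2\delta,r_1/2]$. The second is supported in $\{-\sqrt\delta/2<\rho<R\}$ and equals $1$ on $\{-\sqrt\delta/4\le\rho\le R/2\}$.

In $\omega$ the commutator terms are at most $C\delta^{-1}|z|+C\delta^{-1/2}|\nabla z|1_{\{\rho\le-\sqrt\delta/4\}}$. Their norm is at most $C\mathcal R$, by \eqref{energy} for $P$ with a cut-off supported in $\omega$ and vanishing for $r\geq h/2$. In $E$, the terms on the set described in \eqref{far} are controlled by \eqref{s1}, apart from the time derivative of the cut-off on $(\delta,2\delta)$. Therefore
\begin{equation}\label{s2}
\|r^{-1}e^{-\Phi}z\|_{L^2(U_0)}\le C\mathcal R+C\delta^{-1}\|e^{-\Phi}z\|_{L^2(U_1)} .
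\end{equation}

The energy estimate for $P$ with weight $1/\phi_{9\delta}$ gives
$$\|Gz\|\le C\|Gz\|_{L^2((12\delta,13\delta)\times D)}+C\delta\|GPz\|.$$
Let $12\delta<r<13\delta$. For $0<\rho<R/2$, \eqref{B1} gives $G\le e^{-\rho^2/(7r)}\le Ce^{-\Phi}$. For $\rho\ge R/2$ and small $h$ we have $G\le\delta e^{-N}$. The part in $\omega$ is observed. Hence
\begin{equation}\label{s3}
\delta^{-1}\|Gz\|\le C\mathcal R+C\|r^{-1}e^{-\Phi}z\|_{L^2(U_0)} .
\end{equation}

\emph{Step 3: the corner $U_1$.} We claim that for every $\eta>0$ and all sufficiently small $h$,
\begin{equation}\label{s4}
\|e^{-\Phi}z\|_{L^2(U_1)}\le\eta\|Gz\|+C_\eta\delta\mathcal R .
\end{equation}
On $U_1$, \eqref{B1} gives $e^{-\Phi}\le Ce^{-\rho^2/(288\delta)}G$. So the part where $\rho\ge\Lambda\sqrt\delta$ contributes at most $\frac\eta2\|Gz\|$ if $\Lambda$ is large.

For the rest, let $\mathcal C=(1,2)\times B_{\Lambda+3}$ and $\mathcal C'=(1,3)\times B_{\Lambda+4}$. For every $\eta'>0$ there is $C$ such that all smooth $z$ satisfy
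\begin{equation}\label{loc}
\|z\|_{L^2(\mathcal C)}\le\eta'\|z\|_{L^2(\mathcal C')}+C\big(\|Pz\|_{L^2(\mathcal C')}+\|z\|_{L^2((1,3)\times B_1)}\big).
\end{equation}
Otherwise there is a sequence of norm one on $\mathcal C$, bounded in $L^2(\mathcal C')$, for which the bracket tends to zero. Interior regularity holds up to $r=1$, since $P$ is a backward operator, so a subsequence converges strongly on $\mathcal C$. Its weak limit on $\mathcal C'$ solves $Pz=0$ and vanishes on $(1,3)\times B_1$. Being analytic in $x$, it vanishes identically, a contradiction.

Rescale \eqref{loc} parabolically by $\sqrt\delta$, centre it at $x_0$, square it, and integrate over $\{-3\sqrt\delta<\rho(x_0)<-\sqrt\delta\}$. The smallest balls lie in $\omega$. The largest lie where $G\ge c_\Lambda$, and they cover any point for a set of centres of measure at most $C_\Lambda\delta^{d/2}$. The middle balls cover each point with $0<\rho<\Lambda\sqrt\delta$ for a set of centres of measure at least $c\delta^{d/2}$. Taking $\eta'$ small proves \eqref{s4}.

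With $\eta$ small, \eqref{s2}--\eqref{s4} bound $\delta^{-1}\|Gz\|$ and $\|r^{-1}e^{-\Phi}z\|_{L^2(U_0\cup U_1)}$ by $C\mathcal R$. Together with \eqref{far}, \eqref{s1} and the fact that $G=1$ on $(0,\delta)\times\omega$, this proves \eqref{obs}.

\emph{Step 4: duality.} By \eqref{obs}, the functional $(mPz,\delta^{-1}z|_{(\delta,h)\times\omega})\mapsto-\langle F,z\rangle$ is well defined, with norm at most the right-hand side of (iii). Let $(p_1,p_2)$ represent it in the closure of its domain. Put $\mathcal YF=mp_1$ and $\mathcal UF=\delta^{-1}p_2$. Then
$$\langle\mathcal YF,Pz\rangle+\langle F+\mathcal UF,z\rangle=0$$
for all $z$, with no condition at $r=0$ or $r=h$. This is the weak form of (ii).
\end{proof}

\subsection{Solutions that vanish at two close times}

We write $O(\tau^\infty)$ for a quantity that is $O(\tau^j)$ for every $j$ as $\tau\downarrow0$.

\begin{proposition}\label{rigid}
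Fix $\eta\in(0,\frac14)$ and $\iota\in\{\frac12,\frac13\}$. Let $\ell=\tau^{(1+\eta)/2}$ and $\frac12\tau^{\iota+\eta}\le h\le\tau^{\iota+\eta}$. Let $w$ be an exterior solution on $(0,h)$ with $w(h)=0$ and $\sup_r\|w(r)\|\le1$. Then, uniformly in $h$, $w$ and $x_0$:
\begin{itemize}
\item[(i)] if $\iota=\frac12$, then $\|w(\tau)\|_{L^2(\rho>\ell)}=O(\tau^\infty)$;
\item[(ii)] if $\iota=\frac13$ and $d=1$, the same conclusion holds;
\item[(iii)] if $\iota=\frac13$, $V=0$ and $\rho(x_0)=R$, then $\int_{B(x_0,R-\sqrt\tau)}w(\tau)\,dx=O(\tau^\infty)$.
\end{itemize}
\end{proposition}

\begin{proof}
In case (i) let $a=h^2$. In the other cases let $\mu=\varepsilon^4(2h)^{-3}$ and $a=(\nu/\varepsilon)^2/\mu$. In all cases $\sqrt a=o(\ell)$, and \eqref{gauss} gives $\|w(\tau)\|_{L^2(\rho\ge R/4)}=O(\tau^\infty)$. Let $\chi$ be a cut-off supported in $(\sqrt a,3R/4)$ and equal to $1$ on $[2\sqrt a,R/2]$. Since $w$ vanishes at both ends of the time interval, interior regularity and density justify the uses of \eqref{C2} and \eqref{C3} below.

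(i) Apply \eqref{C3} to $\chi(\rho)w$ with $N=c/h$, where $c$ is so small that $\Psi\le R^2/(32h)$. The potential is absorbed. On the support of $\chi'$ we have $e^\Psi\le C\phi_a$, so \eqref{gauss} gives $\|e^\Psi\chi w\|\le Ch^{-C}$. For $\rho\ge\ell/2$ we have $\Psi\ge c\tau^{-\eta/2}$. Thus $w$ is $O(\tau^\infty)$ in $L^2((0,\tau)\times\{\ell/2<\rho<R/2\})$. By \eqref{energy} with a cut-off, $w(\tau)$ is $O(\tau^\infty)$ in $L^2(\ell<\rho<R/4)$.

(ii), (iii) We define a function $\bar w(r,p)$ for $0<p<3R/4$. In case (ii) it is the value of $w$ at distance $p$ outside a given endpoint of $\omega$. In case (iii) it is $(R-p)^{(d-1)/2}$ times the mean of $w(r)$ over $\partial B(x_0,R-p)$; note that $\rho\ge p$ on this sphere. In both cases $\bar w$ solves a one-dimensional heat equation with bounded potential, and \eqref{gauss} gives
$$\big\|e^{p^2/(4(r+a))}(|\bar w|+|\bar w_p|)\big\|_{L^2((0,h)\times(\sqrt a,3R/4))}\le Ch^{-C}.$$

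Condition \eqref{cond} holds on $(a,a+h)$ with $\lambda=0$. Apply \eqref{C2} to $\chi\bar w$ with the weight $\Phi^-(r+a,p)$. By \eqref{B2} and $\varepsilon\le R/32$, this weight is at most $p^2/(4(r+a))+C$ on the support of $\chi'$. After absorbing the potential we get $\|e^{\Phi^-}\chi\bar w\|\le Ch^{-C}$. For $r\le\tau$ and $p\ge\ell/2$,
$$\Phi^-\ge\theta p\ge c\,h^{-3/4}\tau^{-1/4}\ell\ge c\,\tau^{-\eta/4}.$$
As in (i), it follows that $\|\bar w(\tau)\|_{L^2(\ell,R/4)}=O(\tau^\infty)$. This proves (ii). Integration over $p\in(\sqrt\tau,R/4)$ proves (iii).
\end{proof}

\section{Controllability Result}

We keep the geometric assumptions of Section 2 and $H\in(\frac12,1)$. Let $T>0$. We use the following hypotheses.
\begin{itemize}
\item[$(\mathcal H.1)$] The function $f:[0,T]\times D\times\R\to\R$ is measurable, $f(t,x,0)=0$, and $|f(t,x,y)-f(t,x,y')|\le L|y-y'|$.
\item[$(\mathcal H.2)$] $\sigma\in L^2(D;\ell^2)$, and $\varphi\in L^2(\Omega;L^2(D))$ is $\mathcal F_0$-measurable.
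\item[$(\mathcal H.3)$] $\sigma=0$ almost everywhere in $E$.
\end{itemize}

\begin{definition}
A \emph{control} is a progressively measurable $L^2(\omega)$-valued process $u$ with $\int_0^T\|u\|^2dt<\infty$ almost surely. The \emph{mild solution} of \eqref{eq} is the unique continuous $L^2(D)$-valued process such that
\begin{equation}\label{mild}
y(t)=S(t)\varphi+\int_0^tS(t-s)[f(s,\cdot,y(s))+1_\omega u(s)]\,ds+Z(t).
\end{equation}
System \eqref{eq} is \emph{null controllable} if for every $\varphi$ as in $(\mathcal H.2)$ there is a control with $\E\int_0^T\|u\|^2dt<\infty$ and $y(T)=0$ almost surely.
\end{definition}

Equation \eqref{mild} is solved pathwise by Picard iteration. We abbreviate $f(t,x,y)$ to $f(y)$. Our main results are the following, with $\kappa$ given by \eqref{kappa}.

\begin{theorem}\label{T1}
Assume $(\mathcal H.1)$--$(\mathcal H.3)$ and $H>\frac56-\kappa$. Then \eqref{eq} is null controllable.
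\end{theorem}

\begin{theorem}\label{T2}
Assume $(\mathcal H.1)$ and $(\mathcal H.2)$. In each of the following cases, $\P(y(T)=0)=0$ for every control:
\begin{itemize}
\item[(a)] $(\mathcal H.3)$ fails;
\item[(b)] $H<\frac34-\kappa$;
\item[(c)] $d=1$ and $H<\frac56-\kappa$;
\item[(d)] $f=0$, $H<\frac7{12}-\frac\gamma2$ for some $\gamma>-\frac12$, and $\sigma_1\ge c|\rho|^\gamma$ in $\omega\cap U$, where $c>0$ and $U$ is an open neighbourhood of a point $x_*\in\partial\omega$.
\end{itemize}
\end{theorem}

In particular, for $H>\frac56$ null controllability is equivalent to $(\mathcal H.3)$. The target $0$ can be replaced by $\bar y(T)$, for any deterministic solution $\bar y$ without noise or control: apply the theorems to $f(\bar y+\cdot)-f(\bar y)$.

\begin{proof}[Proof of Theorem \ref{T1}]
The term $1_\omega f(y)$ can be included in the control, so we assume $f=0$ on $\omega$. By hypothesis $\alpha+\kappa>\frac13$. If $\alpha>\frac13$, let $\kappa'=0$. Otherwise choose $0<\kappa'<\kappa$ with $\frac13<\alpha+\kappa'<\frac12$. In both cases $\alpha':=\alpha+\kappa'\in(\frac13,\frac12)$.

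\emph{Step 1: the kernel.} We claim that for $T/2\le s<t\le T$,
\begin{equation}\label{ker}
\|k(t,s)\|\le C(t-s)^\alpha,\qquad\|k(t,s)\|_{L^2(E)}+(t-s)\|k(t,s)\|_{H^2(E)}\le C(t-s)^{\alpha'} .
\end{equation}
The $L^2$ bounds follow directly from \eqref{Z}. If $\kappa'>0$, interpolate between \eqref{kappa} and $\|S(r)\sigma\|_{H^{2j}(D)}\le C_jr^{-j}$, with $j$ large. This gives $\|S(r)\sigma\|_{H^2(E)}\le Cr^{\kappa'-1}$, which we insert in \eqref{Z}. If $\kappa'=0$, use elliptic regularity and
$$\Delta k(t,s)=\dot K(t,s)(S(t-s)\sigma-\sigma)+\int_s^t[\dot K(t',s)-\dot K(t,s)]\,\Delta S(t-t')\sigma\,dt',$$
whose norm is at most $C(t-s)^{\alpha-1}$. Note also that $(\partial_t-\Delta)k=\sigma\dot K$, which vanishes in $E$.

\emph{Step 2: the initial plan.} Take $h_0\le T/2$ so small that Proposition \ref{solver} applies and $CLh_0\le\frac12$, with $C$ the constant of that proposition. Define
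$$t_0=T-h_0,\qquad h_j=T-t_j,\qquad\delta_j=a_0h_j^3,\qquad t_{j+1}=t_j+\delta_j .$$
Then $t_j\uparrow T$. Let $Z^j(t)=\int_0^{t_j}k(t,s)\,dW(s)$ be the forecast of $Z$ at time $t_j$. A \emph{plan of rank $j$} is an $\mathcal F_{t_j}$-measurable pair $(y_j,u_j)$ on $[0,T]$ that satisfies \eqref{mild} with $Z^j$ in place of $Z$, and $y_j(T)=0$.

At rank $j$ we write $r=t-t_j$, $h=h_j$ and $\delta=\delta_j$, and we use Proposition \ref{solver} on $(t_j,T)$. We also use two standard cut-offs in time: $\chi_0$ rises from $0$ to $1$ on $2\delta\le r\le3\delta$, and $\chi_1$ falls from $1$ to $0$ on $h/2\le r\le3h/4$.

On $[0,t_0]$ let $u_0=0$, and let $y_0$ be the uncontrolled solution. For $t\ge t_0$ put $y_*=S(r)y_0(t_0)$. By contraction in $L^2_m$, solve
$$\zeta=\mathcal YF,\qquad F=f(\chi_1y_*+\zeta)-\chi_1'y_* .$$
On $(t_0,T)$ set
$$y_0=\chi_1y_*+\zeta,\qquad u_0(t)=\mathcal UF(t)-\int_0^{t_0}\dot K(t,s)\,\sigma\,dW(s).$$
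The last term cancels the forecast of the noise. It is supported in $\omega$, and its second moment is at most $C(t-t_0)^{2\alpha-1}$. So $(y_0,u_0)$ is a plan of rank $0$, and $\E\|u_0\|^2<\infty$.

\emph{Step 3: confining the new noise.} Let $\mathcal E$ denote restriction to $E$ followed by a linear extension to $D$ that is bounded both in $L^2$ and in $H^2$. For $t_j<s<t_{j+1}$ put
$$\tilde k=\chi_1(k-\chi_0\mathcal Ek),\qquad e=(\partial_t-\Delta)(\tilde k-k).$$
Explicitly,
$$e=(\chi_1-1)\sigma\dot K+\chi_1'(k-\mathcal Ek)-\chi_0'\mathcal Ek-\chi_1\chi_0(\partial_t-\Delta)\mathcal Ek .$$
Since $\partial_tk=\Delta k$ in $E$, \eqref{ker} gives
$$\|e(t,s)\|\le C(h^{\alpha-1}+r^{\alpha'-1})1_{\{r\ge2\delta\}}.$$
In $E$ we have $e=-\chi_0'k$ and $\tilde k=(1-\chi_0)k$. By \eqref{gauss} and \eqref{ker}, $\|k(t,s)/G\|_{L^2(E)}\le C\delta^{\alpha'}$ for $r\le3\delta$.

Define
$$e_j=\int_{t_j}^{t_{j+1}}e(\cdot,s)\,dW(s),\qquad\tilde Z_j=\int_{t_j}^{t_{j+1}}\tilde k(\cdot,s)\,dW(s).$$
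Then $\tilde Z_j(T)=0$ and, by the stochastic Fubini theorem,
\begin{equation}\label{Zt}
\tilde Z_j(t)=Z^{j+1}(t)-Z^j(t)+\int_{t_j}^tS(t-t')e_j(t')\,dt'.
\end{equation}
Let $X_j=\|e_j\|+\|1_Ee_j/G\|+\delta^{-1}\|1_E\tilde Z_j/G\|$, with space-time norms. It\^o's isometry gives
\begin{equation}\label{X}
\E X_j^2\le C\delta\,(h^{2\alpha-1}+\delta^{2\alpha'-1})\le Ch_j^{2+2\eta},\qquad\eta=\min\{\alpha,3\alpha'-1\}\in(0,1).
\end{equation}

\emph{Step 4: revising the plan.} Given a plan of rank $j$, let $F_j(w)=f(y_j+w)-f(y_j)$. Then $F_j(0)=0$ and $|F_j(w)-F_j(w')|\le L1_E|w-w'|$. By contraction in $L^2_m$, the equation
$$\zeta=\mathcal Y\big(F_j(\tilde Z_j+\zeta)-1_Ee_j\big)$$
has a unique solution, and it is $\mathcal F_{t_{j+1}}$-measurable. Use the first bound of Proposition \ref{solver}(iii) for $F_j$ and the second for $1_Ee_j$. This gives $\|\zeta/m\|\le C\delta X_j$. Hence $w=\tilde Z_j+\zeta$ satisfies $\|F_j(w)/m\|\le C\delta X_j$.

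Set
$$u_j'=1_\omega e_j-\mathcal U(1_Ee_j),\qquad u_j''=\mathcal UF_j(w).$$
The same two bounds give
\begin{equation}\label{inc}
\|u_j'\|\le CX_j,\qquad\|u_j''\|\le Ch_jX_j .
\end{equation}
By \eqref{Zt},
$$(\partial_t-\Delta)(w-Z^{j+1}+Z^j)=F_j(w)+u_j'+u_j'',\qquad w(t_j)=w(T)=0 .$$
Extend $w$, $u_j'$ and $u_j''$ by zero to $[0,t_j]$. Then $y_{j+1}=y_j+w$ and $u_{j+1}=u_j+u_j'+u_j''$ form a plan of rank $j+1$. The two corrections are $\mathcal F_{t_{j+1}}$-measurable and vanish before $t_{j+1}$. By induction, every $u_j$ is progressively measurable.

\emph{Step 5: convergence.} We have
$$\sum_jh_j^{2+\eta}=a_0^{-1}\sum_j\delta_jh_j^{\eta-1}\le a_0^{-1}\int_0^{h_0}h^{\eta-1}dh<\infty .$$
The $u_j'$ are Wiener integrals over disjoint intervals, hence orthogonal in $L^2(\Omega\times(0,T)\times\omega)$. By \eqref{X} and \eqref{inc},
$$\sum_j\E\|u_j'\|^2\le C\sum_jh_j^{2+2\eta}<\infty,\qquad\sum_j(\E\|u_j''\|^2)^{1/2}\le C\sum_jh_j^{2+\eta}<\infty .$$
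So $u_j$ converges in this space to a progressively measurable $u$. Let $y$ be the corresponding mild solution. By Gronwall's lemma and \eqref{ker},
$$\E\|y(T)\|^2=\E\|y(T)-y_j(T)\|^2\le C\big(\E\|u-u_j\|^2+h_j^{2H}\big)\longrightarrow0 .\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Put $g=f(y)+1_\omega u$. If the conclusion fails, then for some $M$ the event
$$A=\Big\{y(T)=0,\ \sup_t\|y(t)\|\le M,\ \int_0^T\|g\|^2dt\le M\Big\}$$
has probability $p>0$. The constants below may depend on $M$ and $p$.

\emph{Step 1: case (a).} Choose $\phi\in C_c^\infty(E)$ with $\langle\sigma,\phi\rangle\ne0$. On $A$, the weak form of \eqref{eq} gives
$$\Big|\langle y(T-h),\phi\rangle+\sum_i\langle\sigma_i,\phi\rangle\big(\beta_i^H(T)-\beta_i^H(T-h)\big)\Big|\le Ch .$$
Given $\mathcal F_{T-h}$, the quantity inside the absolute value is Gaussian, with variance at least $c\int_{T-h}^TK(T,s)^2ds\ge ch^{2H}$. Hence $p\le Ch^{1-H}$ for all small $h$, a contradiction. From now on we may assume $(\mathcal H.3)$.

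\emph{Step 2: two futures with the same past.} Let $\iota=\frac12$ in case (b), and $\iota=\frac13$ in cases (c) and (d). Fix a small $\eta>0$. For small $\tau$ put $h=\tau^{\iota+\eta}$.

The interval $[T-h,T-h/2]$ contains at least $h/(4\tau)$ disjoint intervals of length $\tau$. On one of them, say $(s,t)$, we have $\E\big[1_A\int_s^t\|g\|^2\big]\le4M\tau/h$. By Markov's inequality, the event
$$A'=A\cap\Big\{\int_s^t\|g\|^2\le\frac{8M\tau}{ph}\Big\}$$
has probability at least $p/2$. On it, $\int_s^t\|g\|\le C\tau h^{-1/2}$. Write
\begin{equation}\label{dec}
y(t)=Y+\int_s^tS(t-t')g(t')\,dt'+\Xi,\qquad\Xi=\int_s^tk(t,t')\,dW(t').
\end{equation}
Here $Y$ is $\mathcal F_s$-measurable and $\Xi$ is independent of $\mathcal F_s$.

On an extension of the probability space, draw two conditionally independent samples from the law of $(y,g,\Xi)$ given $\mathcal F_s$. They share $y(s)$ and $Y$, and $\Xi^1-\Xi^2$ has the law of $\sqrt2\,\Xi$. Both samples satisfy the conditions defining $A'$ with probability $\E[\P(A'|\mathcal F_s)^2]\ge p^2/4$.

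Neither the noise nor the control acts in $E$. So, on this last event, $w(r)=(y^1-y^2)(s+r)/(2M)$ is an exterior solution on $(0,T-s)$ that vanishes at both ends. Its potential is a difference quotient of $f$. Proposition \ref{rigid} therefore applies to $w$.

\emph{Step 3: cases (b) and (c).} Choose $\eta$ so small that $\kappa_0:=1-\frac\iota2-H-\frac\eta2>\kappa$. By \eqref{dec} and Proposition \ref{rigid}, $\|\Xi^1-\Xi^2\|_{L^2(\rho>\ell)}\le C\tau h^{-1/2}$ with probability at least $p^2/4$. Then \eqref{ball} gives
$$\int_s^t\|k(t,t')\|^2_{L^2(\rho>\ell)}\,dt'\le C\tau^{2-\iota-\eta}.$$
Abel's inversion of \eqref{Z} reads, for $0<r\le\tau$,
$$J(r):=\int_0^r(t-r')^\alpha S(r')\sigma\,dr'=\frac{\sin\pi\alpha}{\pi c_H}\int_{t-r}^t(t'-t+r)^{-\alpha}\,t'^{\,\alpha}\,k(t,t')\,dt'.$$
By the Cauchy--Schwarz inequality, $\|J(r)\|_{L^2(\rho>\ell)}\le C\tau^{1+\kappa_0}$. On $[\tau/2,\tau]$ we also have $\|J^{(j)}(r)\|\le C_j\tau^{1-j}$. The Landau--Kolmogorov inequality for $J'$ on this interval yields, for every $j\geq2$,
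$$\|S(\tau)\sigma\|_{L^2(\rho>\ell)}\le C_j\tau^{\kappa_0(1-1/j)}.$$
To cover the layer $0<\rho<\ell$, take the $j$-th finite difference with step $\ell$ along the normals. It gives
$$\|S(\tau)\sigma\|_{L^2(0<\rho<\ell)}\le C_j\|S(\tau)\sigma\|_{L^2(\rho>\ell)}+C_j\ell^j\|S(\tau)\sigma\|_{H^j(D)} .$$
The last term is $O(\tau^{j\eta/2})$. These bounds hold for all small $\tau$. Letting $j\to\infty$ we get $\kappa\ge\kappa_0$, a contradiction.

\emph{Step 4: case (d).} Put $l=\sqrt\tau$. Let $\Sigma$ be a small compact neighbourhood of $x_*+R\nabla\rho(x_*)$ in $\{\rho=R\}$. Let $\psi(x)$ be the surface measure (counting measure if $d=1$) of $\{x_0\in\Sigma:|x-x_0|<R-l\}$. Proposition \ref{rigid}(iii) gives $\langle w(\tau),\psi\rangle=O(\tau^\infty)$.

For $0\le\rho(x)\le R/2$ let $x^R=x+(R-\rho(x))\nabla\rho(x)$. For $x_0\in\Sigma$,
$$|x-x_0|^2=(R-\rho(x))^2+(1+O(R))\,|x_0-x^R|^2 .$$
Hence $0\le\psi\le C\rho^{(d-1)/2}1_E$, and $\psi\ge c\,l^{(d-1)/2}$ on the part of $\{2l<\rho<3l\}$ in a fixed neighbourhood of $x_*$. Each ball $\overline B(x_0,R)$ meets $\overline\omega$ at one point only. So, for $\Sigma$ small, the support of $\psi$ stays at a fixed positive distance from $\omega\setminus U$.

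The Gaussian upper bound and the interior lower bound for the heat kernel now give, for $0<r\le\tau$,
$$\|S(r)\psi\|_{L^2(\omega)}\le Cl^{d/2},\qquad\langle\sigma_1,S(r)\psi\rangle\ge c\,l^{(d+1)/2+\gamma}1_{\{r\ge\tau/4\}}-O(\tau^\infty).$$
Here $g=1_\omega u$. So the first bound, \eqref{dec} and \eqref{ball} give $\E\langle\Xi,\psi\rangle^2\le C\tau^{5/3-\eta}l^d$. The second bound and \eqref{Z} show that the first component of $\langle k(t,t'),\psi\rangle$ is at least $c\tau^\alpha l^{(d+1)/2+\gamma}$ for $\tau/2\le t-t'\le\tau$. Thus $\E\langle\Xi,\psi\rangle^2\ge c\tau^{2H}l^{d+1+2\gamma}$.

Letting $\tau\downarrow0$ we obtain $2H+\frac12+\gamma\ge\frac53-\eta$. For small $\eta$ this contradicts $H<\frac7{12}-\frac\gamma2$.
\end{proof}

\section{Examples}

\begin{example}[The constant $\frac56$ is optimal for every $D$ and $\omega$]
Take a single noise with $\sigma=|\rho|^\gamma1_\omega$ and $\gamma>-\frac12$. The heat kernel bounds give $S(r)\sigma\le Cr^{\gamma/2}e^{-\rho^2/(8r)}$ in $E$, and $S(r)\sigma\ge cr^{\gamma/2}$ for $0<\rho<\sqrt r$. Hence
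$$\kappa=\frac14+\frac\gamma2,\qquad\frac56-\kappa=\frac7{12}-\frac\gamma2 .$$
By Theorem \ref{T1}, the equation is null controllable for $H>\frac7{12}-\frac\gamma2$, in every dimension and for every $f$ satisfying $(\mathcal H.1)$. For $\gamma\ge\frac16$ this covers all $H\in(\frac12,1)$. If $H<\frac7{12}-\frac\gamma2$, and if $d=1$ or $f=0$, Theorem \ref{T2} shows that every control misses zero almost surely.

As $\gamma$ runs through $(-\frac12,\frac16)$, the threshold takes every value in $(\frac12,\frac56)$. When noise and control enter together as $1_\omega(u\,dt+d\beta^H)$, it equals $\frac7{12}$.
\end{example}

\begin{example}[The constant $\frac34$ is optimal for $d\ge2$]
Let $d\ge2$, $D=B_2$, $\omega=B_1$, $f=0$ and $0<\kappa_0<\frac14$. Take a nonzero $\chi\in C_c^\infty(-\frac12,0)$ with $\chi\ge0$, and $L^2$-normalized spherical harmonics $Y_j$ of degree $j$. For large $i$ put
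$$j=2^i,\qquad\psi_j=j^{1/2}\chi(j\rho)Y_j,\qquad\sigma_i=j^{-2\kappa_0}\psi_j,$$
and let the other $\sigma_i$ be zero. Then $\|\psi_j\|\le C$ and $\|\Delta\psi_j\|\le Cj^2$. We show that $\kappa(\sigma)=\kappa_0$, and that \eqref{eq} is null controllable for $H>\frac34-\kappa_0$.

Consider first the single noise $\psi_j\,d\beta_i^H$, with $\varphi=0$. Use no control before time $T-h$, where $h=\Lambda/j$. The state at that time has bounded second moment and is a radial function times $Y_j$. On such functions $\|S(r)\|\le e^{-j^2r/4}$. By Lemma \ref{FI}, the deterministic null-control cost in time $h/2$ is at most $e^{C/h}$. So we can remove this state by waiting a time $h/2$ and then controlling, at relative cost $e^{-\Lambda j/8+Cj/\Lambda}$. This is at most $1$ for a large fixed $\Lambda$.

To remove the noise after time $T-h$, let
$$\zeta(t)=\int_{T-h}^te^{-j^2(t-s)}\frac{T-t}{T-s}\,d\beta_i^H(s).$$
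The inequality $\E|\int\phi\,d\beta_i^H|^2\le C\|\phi\|_{L^{1/H}}^2$ from \cite[Chapter 5]{Nu} gives $\E\zeta(t)^2\le C\min\{j^{-2},T-t\}^{2H}$. The process $\zeta\psi_j$ therefore vanishes at time $T$, and it solves the equation with the adapted control
$$u=-\zeta\,\big[\Delta\psi_j+\big(j^2+(T-t)^{-1}\big)\psi_j\big],$$
which is supported in $\omega$. The sum of the two controls has expected energy at most $C(1+hj^{4-4H})\le C(1+j^{3-4H})$.

The controls for different $i$ are independent and centred. Their sum with the weights $j^{-2\kappa_0}$ converges in mean square when $H>\frac34-\kappa_0$. Adding a null control for $\varphi$ proves null controllability in this range. Theorem \ref{T2}(b) then forces $\kappa(\sigma)\ge\kappa_0$.

Conversely, write $S(r)\psi_j=j^{1/2}w_j(j^2r,j\rho)Y_j$. Here $w_j\ge0$ and $w_j(0,\cdot)=\chi$. On $(-2,2)$, $w_j$ solves a one-dimensional heat equation whose lower-order coefficients are bounded uniformly in $j$. The lower bound for its heat kernel gives $w_j(1,\cdot)\ge c$ on $(0,1)$. So $\|S(j^{-2})\sigma\|_{L^2(E)}\ge cj^{-2\kappa_0}$, and $\kappa(\sigma)\le\kappa_0$. The critical index of this equation is therefore exactly $\frac34-\kappa(\sigma)$.
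\end{example}

\end{document}
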